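# Sharp stabilization rates and infinite horizon optimal control for a linear fluid–structure interaction problem with delay

Claude

*Autonomous unpublished manuscript*

The infinite horizon control problem for a Stokes–wave interaction model is analyzed, with smooth instantaneous and delayed structural damping coefficients of arbitrary size and sign. The interface is smooth, with no tangency of infinite order, and the displacement has zero flux through it. The control acts on a nonempty part of the solid and on any part of the fluid. The infimum of the exponential rates attainable by control is identified as the larger of two numbers. The first is an explicit function of the averages of the damping coefficients along the billiard rays that miss the control region. The second is $-1/3$ and is created by the interface. Every larger rate is attained for every delay, uniformly under a small parabolic regularization. Optimality of the first number requires a nonresonance condition, which holds for all but countably many delays, and for all delays if the solid is strictly convex and analytic. The same method yields a formula of Lebeau type for the wave equation with delayed damping and a sharp criterion for robustness under small delays.

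*Keywords:* fluid–structure interaction; delay; optimal control; stabilizability; geometric control condition.

## 1. Introduction

This paper is concerned with the stabilization of an elastic body that is immersed in a viscous incompressible fluid and whose damping acts with a delay. Peralta & Kunisch (2020) proposed optimal control as a remedy for the instabilities that such a delay can cause. They analyzed the problem on a finite time horizon, together with a parabolic regularization, and left the infinite horizon open. We determine when the infinite horizon problem can be solved and how fast the energy can be made to decay.

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain with boundary $\Gamma_f$. The solid occupies a $C^\infty$ domain $\Omega_s$ whose closure lies in $\Omega$, and the fluid occupies the connected set $\Omega_f=\Omega\setminus\overline\Omega_s$. We assume throughout that no straight line has contact of infinite order with $\Gamma_s=\partial\Omega_s$. The state equation is

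$$
\begin{cases}
u_t-\Delta u+\nabla p=\beta q,\quad \operatorname{div}u=0&\text{in }(0,\infty)\times\Omega_f,\\
w_{tt}-\Delta w-\varepsilon\Delta w_t+w+aw_t+\mu w_t(\cdot-r)=\beta q&\text{in }(0,\infty)\times\Omega_s,\\
u=0&\text{on }(0,\infty)\times\Gamma_f,\\
u=w_t,\quad \partial_\nu w+\varepsilon\partial_\nu w_t=\partial_\nu u-p\nu&\text{on }(0,\infty)\times\Gamma_s.
\end{cases}\tag{1.1}
$$

Here $\nu$ points out of $\Omega_s$, $r>0$ is the delay and $\varepsilon\in[0,1]$ is the regularization parameter. The original model is the case $\varepsilon=0$. The coefficients $a,\mu\in C^\infty(\overline\Omega_s)$ and the control profile $\beta\in L^\infty(\Omega)$ are real, and $b:=\beta|_{\Omega_s}$ belongs to $C^\infty(\overline\Omega_s)$. Peralta & Kunisch (2020) take $d=2$, $a=0$ and $\mu$ constant.

The data $U_0$ consist of $u(0)$, $w(0)$, $w_t(0)$ and the history of $w_t$ on $(-r,0)$. No control can change the flux $\int_{\Gamma_s}w\cdot\nu$. After subtracting an equilibrium with constant pressure, we may and do assume that this flux is zero. For $0<T\le\infty$, $\sigma\in\mathbb R$ and fixed positive weights we minimize

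$$
J^\varepsilon_{T,\sigma}(U_0,q)=\frac12\int_0^Te^{-2\sigma t}\Big(\gamma_f\|u\|^2_{\Omega_f}+\gamma_{s1}\|w_t\|^2_{\Omega_s}+\gamma_{s2}\|w\|^2_{\Omega_s}+\gamma_{s3}\|\nabla w\|^2_{\Omega_s}+\alpha\|q\|^2_\Omega\Big)dt.\tag{1.2}
$$

The case $\sigma=0$ is the usual stabilization problem, and $\sigma<0$ prescribes a decay rate.

The answer is expressed through the billiard flow $\Phi_t$ in $\Omega_s$. Let $K$ be the set of phase points whose ray never meets $\{b\ne0\}$, and let $\mathcal M_K$ be the set of invariant probability measures on $K$. Write $\langle a\rangle_m$ for the mean of $a$ with respect to $m$, and define

$$
\sigma_K=\max_{m\in\mathcal M_K}\Big\{-\frac{\langle a\rangle_m}2+\frac1r\,W\Big(\frac r2\,|\langle\mu\rangle_m|\,e^{r\langle a\rangle_m/2}\Big)\Big\},\tag{1.3}
$$

where $W$ is the inverse of $x\mapsto xe^x$ on $[0,\infty)$. If $K=\emptyset$, which is the geometric control condition of Bardos *et al.* (1992), we put $\sigma_K=-\infty$.

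Our main result is Theorem 6.2. For $b\not\equiv0$ it states that $J^0_{\infty,\sigma}$ can be made finite for all data if and only if

$$
\sigma>\max\{\sigma_K,\,-\tfrac13\}.\tag{1.4}
$$

Under (1.4), a single bounded feedback achieves this rate for all small $\varepsilon\geq0$. The necessity of $\sigma>\sigma_K$, and only this part, uses the following nonresonance condition.

**(H)** For each integer $\ell\ge1$, the set of fixed points of $\Phi_{\ell r}$ has empty interior.

For every $\Omega_s$, this holds for all but countably many $r$. For strictly convex analytic domains it holds for all $r$.

In the model with $a=0$ and $\mu$ constant, (1.4) is a dichotomy. If every ray meets $\{b\neq0\}$, the optimal exponent is $-1/3$, however large $\mu$ and $r$ are. If one ray does not and (H) holds, the optimal exponent is $W(|\mu|r/2)/r$, even when the whole fluid is controlled. In Theorem 6.3 we deduce that the sign of $\sigma_K$ decides whether the regularized finite horizon problems converge or their values blow up as $\varepsilon\to0$ and $T\to\infty$.

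Delayed damping in wave equations has been studied extensively since the examples of Datko (1988). Nicaise & Pignotti (2006) proved exponential stability when the instantaneous damping dominates the delayed one pointwise, and in the opposite case constructed particular destabilizing delays. Ammari *et al.* (2010) and Nicaise & Pignotti (2014) treat the delayed term as a small perturbation of a stable system. For the interaction model with a dominating damping we refer to Peralta (2016). Ma *et al.* (2026) study rapid stabilizability with a constant delay coefficient for compact semigroups, a class that excludes waves.

Without delay, the decay rate of damped waves is given by the formula of Lebeau (1996); see also Koch & Tataru (1995) and Klein (2018). We know of no earlier counterpart for delayed damping, even without the fluid. Section 7 provides one, under (H). It shows that, at high frequencies, pointwise domination should be replaced by the condition $\langle a\rangle_m>|\langle\mu\rangle_m|$ on ray averages.

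The proof has three parts. First, the interface velocity is small at high frequencies, so the solid behaves as if it were clamped. Second, we freeze the factor $e^{-\lambda r}$, as is customary for delay differential equations (Hale *et al.*, 1985). To show that the worst phase actually occurs, we prove that the time spectrum of a nonresonant Gaussian beam is equidistributed modulo $2\pi/r$. Third, the resolvent is not compact (Avalos & Triggiani, 2007), and at negative frequencies one meets a transmission problem with a change of sign. As in Bonnet-Ben Dhia *et al.* (2012), it is governed by the norm of an extension operator. We compute the relevant constant for divergence-free extensions, and it equals $3$.

The paper is organized as follows. Section 2 treats the state and adjoint equations. High frequencies are studied in Section 3 and the interface in Section 4. These results are combined in Section 5. The optimal control problems are analyzed in Section 6 and the uncontrolled systems in Section 7. Two examples are given in Section 8.

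## 2. Analysis of the state equations

Functions are complex valued. We write $(\cdot,\cdot)_O$ and $\|\cdot\|_O$ for the inner product and norm of $L^2(O)$, and $(\cdot,\cdot)_1$ and $\|\cdot\|_1$ for those of $H^1(\Omega_s)$. Inner products are linear in the first argument.

### 2.1 *Well-posedness and the resolvent equations*

Define

$$
V=\{\xi\in H^1_0(\Omega)^d:\operatorname{div}\xi=0\text{ in }\Omega_f\},\qquad V_s=\Big\{w\in H^1(\Omega_s)^d:\int_{\Gamma_s}w\cdot\nu=0\Big\},
$$

and let $H$ be the closure of $V$ in $Q=L^2(\Omega)^d$. The divergence has a bounded right inverse from the mean-zero functions in $L^2(\Omega_f)$ into $H^1_0(\Omega_f)^d$ (Galdi, 2011, Section III.3). Consequently $V|_{\Omega_s}=V_s$, and $\operatorname{div}:H^1_0(\Omega)^d\to L^2(\Omega_f)$ also has a bounded right inverse.

The global velocity $\xi$ equals $u$ in $\Omega_f$ and $w_t$ in $\Omega_s$. We always write $v=\xi|_{\Omega_s}$. With the history $z(\theta)=w_t(t+\theta)$, the state is

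$$
U=(\xi,w,z)\in X=H\times V_s\times L^2(-r,0;L^2(\Omega_s)^d).
$$

Put $\mathcal D_\varepsilon(\xi,\varphi)=(\nabla\xi,\nabla\varphi)_{\Omega_f}+\varepsilon(\nabla\xi,\nabla\varphi)_{\Omega_s}$. We say that $U\in D(A_\varepsilon)$ if $\xi\in V$, $z$ is of class $H^1$ in $\theta$, $z(0)=v$, and some $f\in H$ satisfies

$$
(f,\varphi)_\Omega=-\mathcal D_\varepsilon(\xi,\varphi)-(w,\varphi)_1-(av+\mu z(-r),\varphi)_{\Omega_s}\qquad\forall\varphi\in V.
$$

In that case $A_\varepsilon U=(f,v,z')$. Let $Bq=(P_H(\beta q),0,0)$, where $P_H$ is the orthogonal projection onto $H$. Then (1.1) reads $U'=A_\varepsilon U+Bq$, and solutions are understood in the mild sense.

We shall work mostly with the reduced system for $(\xi,w)\in V\times V_s$,

$$
\begin{cases}
\lambda w=v+g,\\
\lambda(\xi,\varphi)_\Omega+\mathcal D_\varepsilon(\xi,\varphi)+(w,\varphi)_1+(cv,\varphi)_{\Omega_s}=(f,\varphi)_\Omega\qquad\forall\varphi\in V,
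\end{cases}\tag{2.1}
$$

where $c\in L^\infty(\Omega_s)$, $f\in Q$ and $g\in V_s$. The equation $(\lambda-A_\varepsilon)U=(f_1,g,z_1)$ is equivalent to (2.1) with

$$
c=c_\lambda:=a+e^{-\lambda r}\mu,\qquad f=f_1-\chi_{\Omega_s}\mu\int_{-r}^0e^{-\lambda(r+\tau)}z_1(\tau)\,d\tau,
$$

together with

$$
z(\theta)=e^{\lambda\theta}v+\int_\theta^0e^{\lambda(\theta-\tau)}z_1(\tau)\,d\tau.\tag{2.2}
$$

Taking $\varphi=\xi$ in (2.1) gives the energy identity

$$
\lambda\|\xi\|_\Omega^2+\bar\lambda\|w\|_1^2+\mathcal D_\varepsilon(\xi,\xi)+(cv,v)_{\Omega_s}=(f,\xi)_\Omega+(w,g)_1.\tag{2.3}
$$

**Lemma 2.1** There is $\kappa_0$, independent of $\varepsilon$, such that $A_\varepsilon-\kappa_0$ generates a contraction semigroup on $X$.

*Proof.* We have

$$
\operatorname{Re}(A_\varepsilon U,U)_X=-\mathcal D_\varepsilon(\xi,\xi)-\operatorname{Re}(av+\mu z(-r),v)_{\Omega_s}+\tfrac12\|v\|_{\Omega_s}^2-\tfrac12\|z(-r)\|^2_{\Omega_s}\le\kappa_0\|U\|_X^2
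$$

with $\kappa_0=\|a\|_\infty+\frac12(1+\|\mu\|_\infty^2)$. For large real $\lambda$, eliminating $w$ from (2.1) gives a coercive problem on $V$. The Lax–Milgram and Lumer–Phillips theorems complete the proof. □

### 2.2 *The adjoint equations*

The adjoint of $A_0$ is $A_0^*(\xi,\vartheta,y)=(f,-v,-y')$. Its domain is defined by $\xi\in V$, $y\in H^1$, $y(-r)=-\mu v$, and the existence of $f\in H$ with

$$
(f,\varphi)_\Omega=-\mathcal D_0(\xi,\varphi)+(\vartheta,\varphi)_1-(av-y(0),\varphi)_{\Omega_s}\qquad\forall\varphi\in V.
$$

Indeed, integration by parts shows that this operator is a restriction of $A_0^*$, and it satisfies the range condition for large $\lambda$ by the argument above. Also $B^*(\xi,\vartheta,y)=\beta\xi$.

It follows that $(\xi,\vartheta,y)$ is an eigenvector of $A_0^*$ for $\lambda$ exactly when $y=-e^{-\lambda(\theta+r)}\mu v$ and $(\xi,-\vartheta)$ is a nonzero solution of (2.1) with $\varepsilon=0$, $c=c_\lambda$ and $f=g=0$. In particular, $A_0$ and $A_0^*$ have the same eigenvalues. We call $\lambda$ *uncontrollable* if there is such an eigenvector with $\beta\xi=0$. The set of these $\lambda$ is symmetric under conjugation.

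**Lemma 2.2** If $b\not\equiv0$, there are no uncontrollable eigenvalues.

*Proof.* Let $(\xi,w)$ solve the homogeneous system with $\beta\xi=0$. If $\lambda=0$, then $v=0$ and (2.3) gives $\xi=0$. Hence $(w,\varphi)_1=0$ for all $\varphi\in V$, so $w=0$.

If $\lambda\ne0$, then $-\Delta v+(\lambda^2+\lambda c_\lambda+1)v=0$ in $\Omega_s$, and $v$ vanishes on an open set. Unique continuation gives $v=w=0$. Thus $\operatorname{div}\xi=0$ in all of $\Omega$, and $\lambda(\xi,\varphi)_\Omega+(\nabla\xi,\nabla\varphi)_\Omega=0$ for all solenoidal $\varphi\in C_c^\infty(\Omega)^d$. By de Rham's theorem $\Delta(\Delta-\lambda)\xi=0$ in $\Omega$. So $\xi$ is analytic and vanishes in $\Omega_s$, whence $\xi=0$. □

## 3. High-frequency analysis in the solid

### 3.1 *The billiard flow*

Let $\mathcal S$ be the compact space $\overline\Omega_s\times\mathbb S^{d-1}$, with mirror directions identified over $\Gamma_s$. Under our assumption on $\Gamma_s$, the generalized unit-speed billiard flow $\Phi_t$ is a continuous flow on $\mathcal S$ (Melrose & Sjöstrand, 1978; Hörmander, 1985, Section 24.3). The position of $\Phi_t\rho$ is denoted by $x_\rho(t)$, and functions on $\overline\Omega_s$ are regarded as functions on $\mathcal S$. Let $\mathcal M$ be the weakly compact set of invariant probability measures. The set

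$$
K=\{\rho\in\mathcal S:b(x_\rho(t))=0\text{ for all }t\in\mathbb R\}
$$

is compact and invariant.

For a nonempty open set $O\subset\mathcal S$, the times $t$ with $\Phi_t=\mathrm{id}$ on $O$ form a proper closed subgroup of $\mathbb R$, which is countable. Letting $O$ run through a countable base shows that (H) fails for at most countably many $r$. It holds for all $r$ if the periodic points have Liouville measure zero, which is the case for strictly convex analytic domains (Safarov & Vassiliev, 1997).

The expression in braces in (1.3) is the unique zero of the increasing function

$$
s\mapsto\Lambda_m(s)=2s+\langle a\rangle_m-e^{-sr}|\langle\mu\rangle_m|.
$$

**Lemma 3.1** (i) If $\sigma>\sigma_K$, there is $k\ge0$ such that $\Lambda_m(s)+k\langle b^2\rangle_m>0$ for all $m\in\mathcal M$ and $s\ge\sigma$.

(ii) If $K\ne\emptyset$, there are $\varsigma\in\{1,-1\}$ and an ergodic $m\in\mathcal M_K$ such that $c_*=2\sigma_K+a+\varsigma e^{-\sigma_Kr}\mu$ satisfies $\langle c_*\rangle_m=0$.

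*Proof.* (i) Otherwise there are $m_k\in\mathcal M$ with $\Lambda_{m_k}(\sigma)+k\langle b^2\rangle_{m_k}\le0$ for every $k\in\mathbb N$. A weak limit point $m$ satisfies $\langle b^2\rangle_m=0$ and $\Lambda_m(\sigma)\le0$. Its support is invariant, so $m\in\mathcal M_K$. This contradicts $\sigma>\sigma_K$.

(ii) Let $m_0$ attain the maximum in (1.3), and choose $\varsigma$ with $\varsigma\langle\mu\rangle_{m_0}\le0$. Then $\langle c_*\rangle_{m_0}=0$, while $\langle c_*\rangle_m\ge\Lambda_m(\sigma_K)\ge0$ for all $m\in\mathcal M_K$. Almost every ergodic component of $m_0$ therefore has the required property. □

### 3.2 *A resolvent estimate*

Put $L(\omega,c)=-\Delta-\omega^2+i\omega c$ and $D=H^2(\Omega_s)\cap H^1_0(\Omega_s)$. In this section functions are scalar, and the results will be applied componentwise. For bounded $c$ and $\omega\ge1$, the multipliers $\bar\psi$ and $\tilde\nu\cdot\nabla\bar\psi$, with $\tilde\nu$ a smooth extension of $\nu$, give the classical Rellich estimate

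$$
\|\nabla\psi\|_{\Omega_s}+\|\partial_\nu\psi\|_{\Gamma_s}\le C\big(\omega\|\psi\|_{\Omega_s}+\|L(\omega,c)\psi\|_{\Omega_s}\big),\qquad\psi\in D.\tag{3.1}
$$

If $v\in H^1(\Omega_s)$ satisfies $L(\omega,c)v=\omega f+\operatorname{div}G$ with $f,G\in L^2$, then Green's formula gives

$$
\int_{\Omega_s}v\,L(\omega,c)\psi=\omega\int_{\Omega_s}f\psi-\int_{\Omega_s}G\cdot\nabla\psi-\int_{\Gamma_s}v\,\partial_\nu\psi,\qquad\psi\in D.\tag{3.2}
$$

We use the propagation of defect measures up to the boundary. It is due to Lebeau (1996) for real damping and to Burq & Lebeau (2001) for general lower-order terms. The semiclassical form with an arbitrary source term is in Galkowski *et al.* (2020). We need only the following case.

**Proposition 3.2** Let $c\in C^\infty(\overline\Omega_s;\mathbb C)$ and $\omega_n\to\infty$. Suppose that $\psi_n\in D$, $\|\psi_n\|_{\Omega_s}=1$ and $\|L(\omega_n,c)\psi_n\|_{\Omega_s}=o(\omega_n)$. Then a subsequence has a defect measure $M$, which is a probability measure on $\mathcal S$, and for all $\chi\in C(\mathcal S)$,

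$$
\int\chi\circ\Phi_t\,dM-\int\chi\,dM=\int_0^t\!\!\int(\chi\circ\Phi_\tau)\operatorname{Re}c\;dM\,d\tau.\tag{3.3}
$$

**Lemma 3.3** Let $c$ be smooth with $\operatorname{Re}\langle c\rangle_m>0$ for all $m\in\mathcal M$. Let $c_n\to c$ in $L^\infty(\Omega_s)$ and $\omega_n\to\infty$. For large $n$, every $v\in H^1(\Omega_s)$ with $L(\omega_n,c_n)v=\omega_nf+\operatorname{div}G$ satisfies

$$
\|v\|_{\Omega_s}\le C\big(\|f\|_{\Omega_s}+\|G\|_{\Omega_s}+\|v\|_{\Gamma_s}\big).
$$

*Proof.* Put $g=\operatorname{Re}c$ and $g_T=T^{-1}\int_0^Tg\circ\Phi_\tau\,d\tau$. Then $g_T>0$ on $\mathcal S$ for some $T$. Otherwise a weak limit of orbit averages would be an invariant measure with $\langle g\rangle_m\le0$. The continuous function

$$
\chi=\exp\Big(-\int_0^T(1-\tau/T)\,g\circ\Phi_\tau\,d\tau\Big)
$$

has derivative $(g-g_T)\chi$ along the flow. Differentiating (3.3) at $t=0$ would give $\int g_T\chi\,dM=0$, which is impossible. Hence no sequence as in Proposition 3.2 exists, and for large $n$,

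$$
\omega_n\|\psi\|_{\Omega_s}\le C\|L(\omega_n,c_n)\psi\|_{\Omega_s}\qquad\forall\psi\in D.
$$

By the Fredholm alternative we can solve $L(\omega_n,c_n)\psi=\bar v$ in $D$. In view of (3.1), the quantities $\omega_n\|\psi\|_{\Omega_s}$, $\|\nabla\psi\|_{\Omega_s}$ and $\|\partial_\nu\psi\|_{\Gamma_s}$ are bounded by $C\|v\|_{\Omega_s}$. Now apply (3.2). □

### 3.3 *Quasimodes with a prescribed phase*

Call $\rho$ *regular* if its ray meets $\Gamma_s$ only transversally, and finitely often in each bounded time interval. Regular points have full Liouville measure (Cornfeld *et al.*, 1982, Chapter 6).

For regular $\rho$ and $T>0$, the Gaussian beam construction (Ralston, 1982; Macià & Zuazua, 2002) provides smooth solutions $y_n$ of $\partial_t^2y=\Delta y$, $y|_{\Gamma_s}=0$, with bounded energy, such that on $[-T,T]\times\overline\Omega_s$,

$$
y_n\to0\text{ in }L^2,\qquad|\partial_ty_n|^2\,dt\,dx\rightharpoonup dt\otimes\delta_{x_\rho(t)}.\tag{3.4}
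$$

As in Klein (2018), we multiply a beam by a function of time. The additional point is the control of the phase $e^{-i\omega r}$.

**Lemma 3.4** Assume (H). Let $c$ be smooth and real, let $\varsigma=\pm1$, and suppose that $\langle c\rangle_m=0$ for an ergodic $m\in\mathcal M_K$. Then there are $\omega_n\to\infty$ and $\psi_n\in D$ with $\|\psi_n\|_{\Omega_s}=1$ such that

$$
e^{-i\omega_nr}\to\varsigma,\qquad\|L(\omega_n,c)\psi_n\|_{\Omega_s}=o(\omega_n),\qquad\|b\psi_n\|_{\Omega_s}\to0.
$$

*Proof.* Suppose not. Complex conjugation exchanges $\omega$ and $-\omega$, so there is $C_0$ with

$$
|\omega|\|\psi\|_{\Omega_s}\le C_0\big(\|L(\omega,c)\psi\|_{\Omega_s}+|\omega|\|b\psi\|_{\Omega_s}\big)\tag{3.5}
$$

whenever $\psi\in D$, $|\omega|\ge C_0$ and $|e^{-i\omega r}-\varsigma|\le1/C_0$. Choose a continuous $2\pi/r$-periodic function $0\le\Theta\le1$, with mean $\theta_0>0$, supported where the last condition holds. By Fejér's theorem there is a real trigonometric polynomial $\Theta_N(\omega)=\sum_{|\ell|\le N}\theta_\ell e^{i\ell r\omega}$, with the same mean, such that $|\Theta-\Theta_N|\le\theta_0/2$.

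Let $\rho$ be regular with $\Phi_{\ell r}\rho\ne\rho$ for $1\le\ell\le N$. Such points are dense, because (H) removes only a closed nowhere dense set. Write $x(t)=x_\rho(t)$. For $1\le|\ell|\le N$ we have $x(t)\ne x(t+\ell r)$ for almost every $t$. Indeed, both curves are piecewise affine. If they agreed on a set of positive measure, they would agree on an interval, and $\rho$ would be fixed by $\Phi_{\ell r}$.

Take a real $h\in C_c^\infty(-T,T)$ and put $Y_n=h(t)y_n$, with $y_n$ as in (3.4). Norms without a subscript are now those of $L^2(\mathbb R\times\Omega_s)$. Since

$$
(\partial_t^2-\Delta+c\partial_t)Y_n=(2h'+ch)\partial_ty_n+(h''+ch')y_n,
$$

we obtain $\|Y_n\|\to0$, $\|\partial_tY_n\|^2\to\int h^2dt$ and

$$
\|(\partial_t^2-\Delta+c\partial_t)Y_n\|^2+\|b\,\partial_tY_n\|^2\to I_\rho(h):=\int_{\mathbb R}|2h'+c(x(t))h|^2+b(x(t))^2h^2\,dt.
$$

We claim that

$$
\big(\partial_tY_n(\cdot+\ell r),\partial_tY_n\big)\to0,\qquad1\le|\ell|\le N.\tag{3.6}
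$$

To see this, let $\chi_\eta(t,x)=\min\{1,|x-x(t)|/\eta\}$. Then $\|\chi_\eta\partial_tY_n\|\to0$, whereas

$$
\|(1-\chi_\eta)\partial_tY_n(\cdot+\ell r)\|^2\to\int_{\mathbb R}\big(1-\chi_\eta(t,x(t+\ell r))\big)^2h(t+\ell r)^2dt.
$$

The last integral tends to zero with $\eta$, which proves (3.6).

Let $\hat Y_n$ be the unitary Fourier transform in time. By Plancherel's theorem and (3.6),

$$
\liminf_n\int\Theta\,\omega^2\|\hat Y_n\|^2_{\Omega_s}d\omega\ge\lim_n\int\Big(\Theta_N-\frac{\theta_0}2\Big)\omega^2\|\hat Y_n\|^2_{\Omega_s}d\omega=\frac{\theta_0}2\int h^2dt.
$$

On the other hand, the frequencies $|\omega|\le C_0$ contribute at most $C_0^2\|Y_n\|^2$ to the first integral, and (3.5) applies to the others. Hence

$$
\theta_0\int h^2dt\le4C_0^2\,I_\rho(h).\tag{3.7}
$$

By continuity of the flow, (3.7) extends to every $\rho\in\mathcal S$. By density it extends to every real $h\in H^1(\mathbb R)$.

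Birkhoff's theorem gives $\rho\in K$ with $\int_0^tc(x_\rho(\tau))\,d\tau=o(|t|)$ as $t\to\pm\infty$. For $\eta>0$, the function

$$
h(t)=\exp\Big(-\eta|t|-\frac12\int_0^tc(x_\rho(\tau))\,d\tau\Big)
$$

belongs to $H^1(\mathbb R)$ and satisfies $I_\rho(h)=4\eta^2\int h^2dt$. For small $\eta$ this contradicts (3.7). □

## 4. Analysis of the interface

For $w\in V_s$, let $Ew$ be the element of $V$ that equals $w$ in $\Omega_s$ and minimizes $\|\nabla Ew\|_{\Omega_f}$. The operator $E$ is linear and bounded, and the minimality gives

$$
(\nabla\xi,\nabla Ew)_{\Omega_f}=(\nabla Ev,\nabla Ew)_{\Omega_f}\qquad\forall\xi\in V.\tag{4.1}
$$

We write $\mathbb R^d_\pm=\{\pm x_d>0\}$ and $x=(x',x_d)$. The dot denotes the bilinear product on $\mathbb C^d$.

**Lemma 4.1** If $w_n\rightharpoonup0$ in $V_s$, then $\|\nabla Ew_n\|^2_{\Omega_f}\le3\|\nabla w_n\|_{\Omega_s}^2+o(1)$.

*Proof.* First let $w\in H^1(\mathbb R^d_-)^d$, with trace $g$. For $\zeta\in\mathbb R^{d-1}$ put $N=(i\zeta,-|\zeta|)$, so that $N\cdot N=0$ and $|N|^2=2|\zeta|^2$. Define $E_0w$ on $\mathbb R^d_+$ through its Fourier transform in $x'$,

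$$
\widehat{E_0w}(\zeta,x_d)=\Big(\hat g+\frac{x_d}{|\zeta|}(N\cdot\hat g)N\Big)e^{-|\zeta|x_d}.
$$

This field is divergence free and has trace $g$. Moreover, $\sup_{x_d}\|E_0w(\cdot,x_d)\|_{L^2}\le C\|g\|_{L^2}$. The first summand is harmonic and the second has zero trace, so they are orthogonal for the Dirichlet form. Since $\int_0^\infty(t^2+(1-t)^2)e^{-2t}dt=\frac12$,

$$
\|\nabla E_0w\|^2_{\mathbb R^d_+}=\int|\zeta||\hat g|^2+\frac{|N\cdot\hat g|^2}{|\zeta|}\,d\zeta\le3\int|\zeta||\hat g|^2d\zeta\le3\|\nabla w\|^2_{\mathbb R^d_-}.\tag{4.2}
$$

Given $\eta>0$, cover $\Gamma_s$ by finitely many open sets $O_i\Subset\Omega$ with charts $\Xi_i$. We require that $\Xi_i$ send the solid into $\mathbb R^d_-$ and the fluid into $\mathbb R^d_+$, and that $|D\Xi_i-R_i|\le\eta$ for a rotation $R_i$. Choose real $\chi_i\in C_c^\infty(O_i)$ with $\sum\chi_i^2\le1$, with equality on $\Gamma_s$. In $\Omega_f$ set

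$$
u_n=\sum_i\chi_i\,R_i^{\mathsf T}\Big[E_0\big(R_i(\chi_iw_n)\circ\Xi_i^{-1}\big)\Big]\circ\Xi_i.
$$

Then $u_n=w_n$ on $\Gamma_s$ and $u_n=0$ on $\Gamma_f$. As $w_n\to0$ in $L^2(\Omega_s)$ and in $L^2(\Gamma_s)$, all terms in which a derivative falls on some $\chi_i$ tend to zero in $L^2$. The pointwise Cauchy–Schwarz inequality in $i$ and (4.2) give

$$
\|\nabla u_n\|_{\Omega_f}^2\le3(1+C\eta)\|\nabla w_n\|^2_{\Omega_s}+o(1),\qquad\|\operatorname{div}u_n\|_{\Omega_f}\le C\eta\|\nabla w_n\|_{\Omega_s}+o(1),
$$

where $C$ is independent of the covering. The function $\operatorname{div}u_n$ has mean zero because $w_n\in V_s$. It can thus be removed by a correction in $H^1_0(\Omega_f)^d$ of norm at most $C\eta+o(1)$. Compare the corrected field with $Ew_n$, and let $n\to\infty$ and then $\eta\to0$. □

The next lemma shows that the constant $3$ is sharp.

**Lemma 4.2** For every $\eta>0$ there is $\varphi\in V$ with $\|\varphi\|_1=1$, $\|\varphi\|_\Omega\le\eta$ and

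$$
\big|(\nabla\varphi,\nabla\chi)_{\Omega_f}-3(\varphi,\chi)_1\big|\le\eta\|\chi\|_V\qquad\forall\chi\in V.
$$

*Proof.* Fix a unit vector $\zeta\in\mathbb R^{d-1}$, let $N=(i\zeta,-1)$, and define

$$
Z=\begin{cases}e^{i\zeta\cdot x'-x_d}(\bar N+2x_dN),&x_d>0,\\ e^{i\zeta\cdot x'+x_d}\,\bar N,&x_d<0,\end{cases}\qquad P=-4e^{i\zeta\cdot x'-x_d}.
$$

The field $Z$ is continuous. It is harmonic in $\mathbb R^d_-$ and satisfies $\operatorname{div}Z=0$ and $\Delta Z=\nabla P$ in $\mathbb R^d_+$. On $x_d=0$,

$$
\partial_dZ^+-Pe_d=(3i\zeta,3)\,e^{i\zeta\cdot x'}=-3\,\partial_dZ^-.
$$

Consequently, for compactly supported $\chi\in H^1(\mathbb R^d)^d$,

$$
\mathcal B(Z,P;\chi):=(\nabla Z,\nabla\chi)_{\mathbb R^d_+}-(P,\operatorname{div}\chi)_{\mathbb R^d_+}-3(\nabla Z,\nabla\chi)_{\mathbb R^d_-}=0.\tag{4.3}
$$

Take a real $\theta\in C_c^\infty(\mathbb R^d)$ with $\theta(0)\ne0$, and set

$$
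\theta_\delta=\delta^{-(d-1)/2}\theta(\cdot/\delta),\qquad Z_n=n^{-1/2}\theta_\delta Z(n\,\cdot),\qquad P_n=n^{1/2}\theta_\delta P(n\,\cdot).
$$

Keep $\delta$ fixed and let $n\to\infty$. Then $\|Z_n\|_{\mathbb R^d}$ and $\|\operatorname{div}Z_n\|_{\mathbb R^d_+}$ tend to zero. The norms $\|\nabla Z_n\|_{\mathbb R^d_\pm}$ and $\|P_n\|_{\mathbb R^d_+}$ have positive limits independent of $\delta$.

Moving $\theta_\delta$ onto the test function and using (4.3), rescaled, we find

$$
\mathcal B(Z_n,P_n;\chi)=(R_n,\nabla\chi)+(R_n',\chi).
$$

Here $R_n\to0$ in $L^2$. The functions $R_n'$ are bounded in $L^2$, have a fixed compact support and concentrate on $x_d=0$, so they converge weakly to zero. By the compact embedding of $H^1$ into $L^2_{\rm loc}$, we get $|\mathcal B(Z_n,P_n;\chi)|\le o(1)\|\chi\|_{H^1}$.

Choose coordinates in which $\Omega_s$ is locally $\{x_d<\gamma(x')\}$, with $\gamma(0)=0$ and $\nabla\gamma(0)=0$. Let $\Xi(x)=(x',x_d-\gamma(x'))$ and $\tilde\varphi=Z_n\circ\Xi$. On the support of $\tilde\varphi$ we have $D\Xi=I+O(\delta)$. Also $(P_n\circ\Xi,\operatorname{div}\chi)_{\Omega_f}=0$ for $\chi\in V$. A change of variables therefore gives

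$$
\big|(\nabla\tilde\varphi,\nabla\chi)_{\Omega_f}-3(\tilde\varphi,\chi)_1\big|\le(C\delta+o(1))\|\chi\|_V,\qquad\|\operatorname{div}\tilde\varphi\|_{\Omega_f}\le C\delta+o(1).
$$

Remove the divergence by a correction in $H^1_0(\Omega)^d$ of norm at most $C\delta+o(1)$. Taking $\delta$ small and then $n$ large, and normalizing, proves the lemma. □

## 5. Compactness for the resolvent equations

In this section $(\xi_n,w_n)$ solves (2.1) with parameters $\lambda_n,\varepsilon_n,c_n$ and data $f_n,g_n$. We suppose that $(\xi_n,w_n)$, $(f_n,g_n)$ and $c_n$ are bounded in $H\times V_s$, $Q\times V_s$ and $L^\infty(\Omega_s)$, respectively.

**Lemma 5.1** Suppose that $\operatorname{Re}\lambda_n\to s$ and $|\operatorname{Im}\lambda_n|\to\infty$.

(i) We have $(\xi_n,w_n)\rightharpoonup0$ in $H\times V_s$ and $\|\xi_n\|_{\Omega_f}+\|\xi_n\|_{\Gamma_s}\to0$.

(ii) Suppose also that $(f_n,g_n)\to0$, and that $c_n\to c$ uniformly, where $c$ is smooth and $2s+\operatorname{Re}\langle c\rangle_m>0$ for all $m\in\mathcal M$. Then $(\xi_n,w_n)\to0$ in $H\times V_s$.

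*Proof.* By conjugation we may assume $\omega_n=\operatorname{Im}\lambda_n\to\infty$. The real and imaginary parts of (2.3) give

$$
\mathcal D_{\varepsilon_n}(\xi_n,\xi_n)\le C,\qquad\|\xi_n\|_\Omega^2-\|w_n\|_1^2\to0.\tag{5.1}
$$

Dividing (2.1) by $\lambda_n$ shows that $w_n\to0$ in $L^2$ and that $(\xi_n,\varphi)_\Omega\to0$ for each $\varphi\in V$. This proves the weak convergence. Since $\xi_n$ is bounded in $H^1(\Omega_f)$, compactness of the embedding and of the trace gives (i).

For (ii), we may pass to a subsequence along which $\varepsilon_n\omega_n^2\to\kappa\in[0,\infty]$. If $\kappa=\infty$, then (5.1) yields

$$
\|\nabla w_n\|_{\Omega_s}\le\omega_n^{-1}\big(C\varepsilon_n^{-1/2}+\|g_n\|_1\big)\to0,
$$

and the second relation in (5.1) finishes the proof.

If $\kappa<\infty$, then $\varepsilon_n\lambda_n\to0$. Test functions supported in $\Omega_s$ give

$$
-(1+\varepsilon_n\lambda_n)\Delta v_n+(\lambda_n^2+\lambda_nc_n+1)v_n=\lambda_nf_n+\Delta g_n-g_n.\tag{5.2}
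$$

After division by $1+\varepsilon_n\lambda_n$, this becomes $L(\omega_n,\tilde c_n)v_n=\omega_n\tilde f_n+\operatorname{div}G_n$ with $\tilde f_n,G_n\to0$ in $L^2$. Here

$$
\tilde c_n=\frac{\lambda_n^2+\omega_n^2+\lambda_nc_n+1+\varepsilon_n\omega_n^2\lambda_n}{i\omega_n(1+\varepsilon_n\lambda_n)}\to2s+c+\kappa\quad\text{uniformly}.
$$

Since $\kappa\ge0$, Lemma 3.3 applies. Together with (i) it gives $v_n\to0$ in $L^2(\Omega_s)$. Thus $\xi_n\to0$ in $H$, and $w_n\to0$ in $V_s$ by (5.1). □

**Lemma 5.2** Suppose that $\lambda_n\to\lambda$, $\varepsilon_n\to0$ and $c_n\to c$ uniformly, and that $(\xi_n,w_n,f_n,g_n)\rightharpoonup(\xi,w,f,g)$. Then $\xi_n\to\xi$ in $H$, and $(\xi,w)$ solves (2.1) with $\varepsilon=0$. If moreover $\operatorname{Re}\lambda>-1/3$ and $g_n\to g$ in $V_s$, then $w_n\to w$ in $V_s$.

*Proof.* By (2.3) and $v_n=\lambda_nw_n-g_n$, the sequence $\xi_n$ is bounded in $V$. This gives the first assertion.

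Put $\tilde\xi_n=\xi_n-\xi$, $\tilde w_n=w_n-w$ and $\varphi_n=E\tilde w_n$. Then $\varphi_n$ tends to zero weakly in $V$ and strongly in $H$. Testing (2.1) with $\varphi_n$, we obtain

$$
(\nabla\tilde\xi_n,\nabla E\tilde w_n)_{\Omega_f}+\|\tilde w_n\|_1^2\to0.
$$

Now $\tilde\xi_n|_{\Omega_s}=\lambda\tilde w_n+o(1)$ in $V_s$, so (4.1) gives

$$
\lambda\|\nabla E\tilde w_n\|_{\Omega_f}^2+\|\tilde w_n\|_1^2\to0.
$$

Take real parts and use Lemma 4.1. This yields $(1+3\min\{\operatorname{Re}\lambda,0\})\|\tilde w_n\|_1^2\le o(1)$. □

## 6. Analysis of the optimal control problems

Let $j^\varepsilon_{T,\sigma}(U_0)$ be the infimum of (1.2) over all controls. Whenever it is finite, it is attained at a unique control, by strict convexity and weak lower semicontinuity.

For $T<\infty$, the function $j^\varepsilon_{T,\sigma}$ is a bounded quadratic form on $X$. By weak compactness of the optimal controls, it increases to $j^\varepsilon_{\infty,\sigma}$ as $T\to\infty$. The uniform boundedness principle then shows that if $j^\varepsilon_{\infty,\sigma}$ is finite on all of $X$,

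$$
j^\varepsilon_{\infty,\sigma}(U_0)\le C_1\|U_0\|_X^2\qquad\forall U_0\in X.\tag{6.1}
$$

### 6.1 *Characterization of the attainable rates*

We begin with a version of the argument of Datko (1970).

**Lemma 6.1** Suppose that (6.1) holds. There are $C,\delta>0$, depending on $C_1$ but not on $\varepsilon$ or $T\le\infty$, such that the optimal pair for $J^\varepsilon_{T,\sigma}$ satisfies

$$
e^{-2\sigma t}\|U(t)\|_X^2+\int_t^Te^{-2\sigma\tau}\|q(\tau)\|_\Omega^2\,d\tau\le Ce^{-2\delta t}\|U_0\|_X^2,\qquad0\le t\le T.
$$

*Proof.* Let $t_0=1+r$ and $t\ge t_0$. Estimate $U(t)$ in terms of $U(t')$ by Lemma 2.1, and average over $t'\in[t-1,t]$. Since $\|z(t')\|^2=\int_{t'-r}^{t'}\|v\|^2_{\Omega_s}d\tau$, every solution satisfies

$$
\|U(t)\|_X^2\le C\int_{t-t_0}^t\|\xi\|^2_\Omega+\|w\|_1^2+\|q\|^2_\Omega\,d\tau.\tag{6.2}
$$

Let $\Psi(t)$ be the cost of the optimal pair on $[t,T]$. By the principle of optimality, (6.1) and (6.2),

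$$
\Psi(t)\le C_1e^{-2\sigma t}\|U(t)\|_X^2\le C\big(\Psi(t-t_0)-\Psi(t)\big).
$$

Hence $\Psi(t)\le\frac C{1+C}\Psi(t-t_0)$, and $\Psi$ decays exponentially. The bound on $U(t)$ follows from (6.2) for $t\ge t_0$, and from Lemma 2.1 for $t\le t_0$. □

We now state and prove the main result.

**Theorem 6.2** For $\sigma\in\mathbb R$, consider the following statements.

(a) For every $U_0\in X$ there is a control with $J^0_{\infty,\sigma}(U_0,q)<\infty$.

(b) We have $\sigma>\max\{\sigma_K,-1/3\}$, and no uncontrollable eigenvalue has real part at least $\sigma$.

(c) There are a bounded operator $F:X\to Q$ and constants $\varepsilon_0,C,\delta>0$ such that

$$
\|e^{t(A_\varepsilon+BF)}\|\le Ce^{(\sigma-\delta)t}\qquad\text{for all }t\ge0\text{ and }0\le\varepsilon\le\varepsilon_0.
$$

Then (b) implies (c), and (c) implies (a). If (H) holds or $K=\emptyset$, then (a) implies (b). In (c), the feedback can be taken to be the sum of a local damping $-kb\,w_t$ and an operator of finite rank. If $b\not\equiv0$, the condition on eigenvalues in (b) is automatically satisfied.

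*Proof.* The last assertion is Lemma 2.2, and it is clear that (c) implies (a). We prove that (b) implies (c) in Steps 1–3, and that (a) implies (b) in Steps 4–6.

*Step 1: compactness.* Choose $\sigma'$ with $\max\{\sigma_K,-1/3\}<\sigma'<\sigma$, and let $k$ be given by Lemma 3.1(i) for $\sigma'$. Put $F_0U=-kb\,v\,\chi_{\Omega_s}$. Then $\tilde A_\varepsilon=A_\varepsilon+BF_0$ is the generator obtained by replacing $a$ with $a+kb^2$.

Let $F_1:X\to Q$ be bounded and of finite rank. Suppose that

$$
\varepsilon_n\to0,\quad\operatorname{Re}\lambda_n\ge\sigma',\quad\|U_n\|_X=1,\quad(\lambda_n-\tilde A_{\varepsilon_n}-BF_1)U_n\to0.\tag{6.3}
$$

We claim that, along a subsequence, $\lambda_n$ converges to some $\lambda$ and $U_n$ converges strongly to an eigenvector of $\tilde A_0+BF_1$ for $\lambda$.

By Lemma 2.1, $\operatorname{Re}\lambda_n$ is bounded above. We may thus assume that $\operatorname{Re}\lambda_n\to s$ and $e^{-\lambda_nr}\to\varrho$, where $|\varrho|=e^{-sr}$. The pair $(\xi_n,w_n)$ solves (2.1) with

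$$
c_n\to c=a+kb^2+\varrho\mu,\qquad f_n=\beta F_1U_n+o(1),\qquad g_n\to0,
$$

and $z_n=e^{\lambda_n\theta}v_n+o(1)$ by (2.2).

Suppose that $|\operatorname{Im}\lambda_n|\to\infty$. Lemma 5.1(i) and the Riemann–Lebesgue lemma give $U_n\rightharpoonup0$, so $f_n\to0$. For every $m\in\mathcal M$,

$$
2s+\operatorname{Re}\langle c\rangle_m\ge\Lambda_m(s)+k\langle b^2\rangle_m>0.
$$

Lemma 5.1(ii) now gives $U_n\to0$, a contradiction. So $\lambda_n$ is bounded, and the claim follows from Lemma 5.2.

*Step 2: the remaining eigenvalues.* Apply the claim with $F_1=0$ and $\varepsilon_n=0$. It shows that, for $\operatorname{Re}\lambda>\sigma'$, the operator $\lambda-\tilde A_0$ has closed range and finite-dimensional kernel. It also shows that the eigenvalues in this half-plane form a bounded set. Since $\lambda-\tilde A_0$ is invertible for large real $\lambda$, the spectrum in the half-plane consists of isolated eigenvalues of finite algebraic multiplicity (Kato, 1976, Section IV.5). Only finitely many have real part at least $\sigma$. Let $\Pi$ be the corresponding spectral projection.

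We now use the decomposition method of Triggiani (1975). An eigenvector of $\tilde A_0^*$ in the kernel of $B^*$ is also an eigenvector of $A_0^*$. By (b) and the Hautus test, the finite-dimensional pair $(\tilde A_0|_{\Pi X},\Pi B)$ is therefore controllable. Choose $F_+:\Pi X\to Q$ so that $\tilde A_0|_{\Pi X}+\Pi BF_+$ has its spectrum in $\operatorname{Re}\lambda<\sigma$, and put $F_1=F_+\Pi$.

If $(\tilde A_0+BF_1)U=\lambda U$ with $\operatorname{Re}\lambda\ge\sigma$, applying $\Pi$ gives $\Pi U=0$. Then $\tilde A_0U=\lambda U$, so $U=\Pi U=0$.

*Step 3: uniform decay.* Let $F=F_0+F_1$. By Steps 1 and 2, no sequence satisfies (6.3) with $\operatorname{Re}\lambda_n\ge\sigma$. Hence there are $\varepsilon_0,C>0$ such that

$$
\|U\|_X\le C\|(\lambda-A_\varepsilon-BF)U\|_X\qquad\text{for }\operatorname{Re}\lambda\ge\sigma,\ 0\le\varepsilon\le\varepsilon_0.
$$

Boundary points of the spectrum are approximate eigenvalues. The half-plane therefore lies in the resolvent set, and the resolvents are bounded by $C$ there. By Lemma 2.1, the Hilbert direct sum of these semigroups over $\varepsilon\in[0,\varepsilon_0]$ is a strongly continuous semigroup. The Gearhart–Prüss theorem (Prüss, 1984), applied to this sum, gives (c).

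*Step 4: a consequence of (a).* Assume (a). By Lemma 6.1, the Laplace transform of the optimal pair with initial datum $Y$ converges absolutely for $\operatorname{Re}\lambda\ge\sigma$. Thus, for all such $\lambda$ and all $Y\in X$, there are $U\in D(A_0)$ and $q\in Q$ with

$$
(\lambda-A_0)U=Y+Bq,\qquad\|U\|_X+\|q\|_\Omega\le C\|Y\|_X,\tag{6.4}
$$

where $C$ is independent of $\lambda$. An eigenvector of $A_0^*$ for $\bar\lambda$ in the kernel of $B^*$ would be orthogonal to every $Y$. This proves the condition on eigenvalues.

*Step 5: the interface.* Suppose that $\sigma\le-1/3$. Let $\varphi$ be given by Lemma 4.2, and apply (6.4) with $\lambda=-1/3$ and $Y=(0,\varphi|_{\Omega_s},0)$. Then $w=-3(v+\varphi)$ in $\Omega_s$. This relation and (2.3) bound $\|\xi\|_V$ independently of $\eta$. Testing (2.1) with $\varphi$ gives

$$
3\|\varphi\|_1^2=(\nabla\xi,\nabla\varphi)_{\Omega_f}-3(v,\varphi)_1+(\lambda\xi-\beta q,\varphi)_\Omega+(c_\lambda v,\varphi)_{\Omega_s}.
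$$

The left-hand side is $3$, and the right-hand side is $O(\eta)$ by Lemma 4.2. This is impossible for small $\eta$.

*Step 6: the rays.* Suppose that $\sigma\le\sigma_K$, so that $K\ne\emptyset$ and (H) is available. Take $c_*$ and $\varsigma$ from Lemma 3.1(ii), and the corresponding $\omega_n,\psi_n$ from Lemma 3.4. We regard $\psi_n$ as the first component of a vector field whose other components vanish. Apply (6.4) with

$$
\lambda_n=\sigma_K+i\omega_n,\qquad Y_n=(\bar\psi_n\chi_{\Omega_s},0,0).
$$

The resulting $U_n$ and $q_n$ are bounded, and $\|v_n\|_{\Gamma_s}\to0$ by Lemma 5.1(i). Since $2\sigma_K+c_{\lambda_n}\to c_*$ uniformly, (5.2) gives

$$
L(\omega_n,c_*)v_n=\lambda_n(\bar\psi_n+bq_n)+o(\omega_n)\quad\text{in }L^2(\Omega_s).
$$

By (3.2),

$$
\lambda_n\Big(1+\int_{\Omega_s}q_n\cdot b\psi_n\Big)=\int_{\Omega_s}v_n\cdot L(\omega_n,c_*)\psi_n+\int_{\Gamma_s}v_n\cdot\partial_\nu\psi_n+o(\omega_n).
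$$

The right-hand side is $o(\omega_n)$, because $\|\partial_\nu\psi_n\|_{\Gamma_s}\le C\omega_n$ by (3.1). The left-hand side is $\lambda_n(1+o(1))$. This contradiction completes the proof. □

### 6.2 *Long horizons and vanishing regularization*

We now take $\sigma=0$. Let $(U^\varepsilon_T,q^\varepsilon_T)$ be the optimal pair, with $q_T^\varepsilon$ extended by zero for $t>T$, and put

$$
\mathcal V^\varepsilon_T=\sup_{\|U_0\|_X\le1}j^\varepsilon_{T,0}(U_0).
$$

In the limits $(\varepsilon,T)\to(0,\infty)$ below, the value $T=\infty$ is allowed and no relation between $\varepsilon$ and $T$ is imposed.

**Theorem 6.3** Suppose that $b\not\equiv0$.

(i) If $\sigma_K<0$, there are $\varepsilon_0,C,\delta>0$ such that, for $0\le\varepsilon\le\varepsilon_0$, we have $\mathcal V^\varepsilon_\infty\le C$ and

$$
\|U^\varepsilon_\infty(t)\|_X\le Ce^{-\delta t}\|U_0\|_X,\qquad\|q^\varepsilon_T-q^\varepsilon_\infty\|_{L^2(0,\infty;Q)}\le Ce^{-\delta T}\|U_0\|_X.\tag{6.5}
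$$

Moreover, for each $U_0$, we have $q^\varepsilon_T\to q^0_\infty$ in $L^2(0,\infty;Q)$ as $(\varepsilon,T)\to(0,\infty)$.

(ii) If $\sigma_K\ge0$ and (H) holds, then $\mathcal V^\varepsilon_T\to\infty$ as $(\varepsilon,T)\to(0,\infty)$, and

$$
\lim_{T\to\infty}\frac1T\log\mathcal V^0_T=2\sigma_K.
$$

*Proof.* We first show that, for fixed $T<\infty$ and $U_0$, the optimal controls and values converge as $\varepsilon\to0$. For the model of Peralta & Kunisch (2020) this is their Theorem 3.6.

Fix a large real $\lambda$ and let $R_\varepsilon=(\lambda-A_\varepsilon)^{-1}$. By Lemma 5.2 and (2.2), $R_\varepsilon\to R_0$ strongly, and $R_\varepsilon Y_\varepsilon\rightharpoonup R_0Y$ whenever $Y_\varepsilon\rightharpoonup Y$. The latter means that $R_\varepsilon^*\to R_0^*$ strongly. By the Trotter–Kato theorem, the semigroups and their adjoints converge strongly, uniformly on $[0,T]$. We may therefore write the cost as

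$$
\tfrac12\|y_\varepsilon+S_\varepsilon q\|^2+\tfrac\alpha2\|q\|^2,
$$

where $y_\varepsilon$, $S_\varepsilon$ and $S_\varepsilon^*$ converge strongly. The minimizers $-(\alpha+S_\varepsilon^*S_\varepsilon)^{-1}S_\varepsilon^*y_\varepsilon$ and the minimal values then converge as well.

(i) Theorem 6.2(c) gives (6.1) uniformly in $\varepsilon\le\varepsilon_0$, so Lemma 6.1 gives the first estimate in (6.5). Strong convexity of the cost yields

$$
\frac\alpha2\|q^\varepsilon_\infty-q^\varepsilon_T\|^2_{L^2(0,T;Q)}\le j^\varepsilon_{\infty,0}(U_0)-j^\varepsilon_{T,0}(U_0)\le j^\varepsilon_{\infty,0}\big(U^\varepsilon_T(T)\big).
$$

By Lemma 6.1, the right-hand side and $\|q^\varepsilon_\infty\|^2_{L^2(T,\infty;Q)}$ are at most $Ce^{-2\delta T}\|U_0\|_X^2$. This proves (6.5). For $T\ge T_1$ it follows that

$$
\|q^\varepsilon_T-q^0_\infty\|_{L^2(0,\infty;Q)}\le\|q^\varepsilon_{T_1}-q^0_{T_1}\|_{L^2(0,T_1;Q)}+Ce^{-\delta T_1}\|U_0\|_X.
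$$

Let $\varepsilon\to0$ and then $T_1\to\infty$.

(ii) By Theorem 6.2, $\mathcal V^0_T$ increases to infinity. For $T\ge T_1$ we have $\mathcal V^\varepsilon_T\ge\mathcal V^\varepsilon_{T_1}$, and $\liminf_{\varepsilon\to0}\mathcal V^\varepsilon_{T_1}\ge\mathcal V^0_{T_1}$. This proves the first assertion.

For $\sigma>\sigma_K$, Theorem 6.2(c) gives $\mathcal V^0_T\le Ce^{2\sigma T}$. It remains to prove the lower bound when $\sigma_K>0$. Suppose that $\mathcal V_T^0\le e^{2\sigma T}$ for some $\sigma<\sigma_K$ and arbitrarily large $T$. By (6.2), one such $T$ satisfies

$$
\|U_T^0(T)\|_X^2\le\tfrac12e^{2\sigma_KT}\|U_0\|_X^2\qquad\forall U_0\in X.
$$

Apply the optimal control for this horizon successively on the intervals $[\ell T,(\ell+1)T]$. The resulting control satisfies

$$
J^0_{\infty,\sigma_K}(U_0,q)\le e^{2\sigma T}\sum_{\ell\ge0}2^{-\ell}\|U_0\|_X^2<\infty,
$$

contrary to Theorem 6.2. □

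**Remark 6.4** Controls acting in the solid through the indicator function of a relatively open set $O\subset\overline\Omega_s$ can be treated by comparison with smooth profiles $|b|\le\chi_O$ and $b\ge\chi_O$. Let $\varepsilon=0$, $a=0$ and $\mu$ be constant. The infinite horizon problem with $\sigma=0$ is then solvable for all data if every ray meets $O$. Under (H), it is not solvable for all data if some ray stays at a positive distance from $O$.

## 7. Stability of the uncontrolled system and of the wave equation

Let $\beta=0$ and $\varepsilon=0$. Then $K=\mathcal S$, and we write $\sigma_{\mathcal S}$ for the number (1.3). Let $\sigma_p$ be the supremum of the real parts of the eigenvalues of $A_0$.

**Theorem 7.1** (i) The growth bound of $e^{tA_0}$ is at most $\max\{\sigma_p,\sigma_{\mathcal S},-1/3\}$. Equality holds under (H).

(ii) Suppose that the system without delay, whose damping coefficient is $a+\mu$, is exponentially stable. If

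$$
\langle a\rangle_m>|\langle\mu\rangle_m|\qquad\forall m\in\mathcal M,\tag{7.1}
$$

then the system is exponentially stable for all sufficiently small $r>0$. If (7.1) fails, it is not exponentially stable for any $r$ that satisfies (H).

*Proof.* When $B=0$, every eigenvalue is uncontrollable, and (i) follows from Theorem 6.2.

Condition (7.1) is equivalent to $\sigma_{\mathcal S}<0$, for any $r$. This gives the last assertion of (ii).

Assume (7.1), and suppose that exponential stability fails along $r_n\to0$. By Theorem 6.2 there are eigenvalues $\lambda_n$ with $\operatorname{Re}\lambda_n\ge0$. They give solutions of (2.1), of norm one in $H\times V_s$, with $f=g=0$ and $c_n=a+e^{-\lambda_nr_n}\mu$. By (2.3), $\operatorname{Re}\lambda_n$ is bounded. Since $|e^{-\lambda_nr_n}|\le1$, Lemma 5.1(ii) and (7.1) show that $\operatorname{Im}\lambda_n$ is bounded too. Therefore $c_n\to a+\mu$. Lemma 5.2 now produces an eigenvector of the system without delay whose eigenvalue has nonnegative real part. This is a contradiction. □

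The results carry over to the scalar wave equation

$$
w_{tt}-\Delta w-\varepsilon\Delta w_t+aw_t+\mu w_t(\cdot-r)=bq\ \text{ in }\Omega_s,\qquad w=0\ \text{ on }\Gamma_s,\tag{7.2}
$$

with the fluid term omitted from the cost.

**Theorem 7.2** Theorems 6.2, 6.3 and 7.1 hold for (7.2), with $-1/3$ replaced by $-\infty$. In particular, under the geometric control condition, (7.2) with $\varepsilon=0$ can be stabilized at any exponential rate, for all smooth $a$ and $\mu$ and all $r>0$.

*Proof.* Take $H=Q=L^2(\Omega_s)$ and $V=V_s=H^1_0(\Omega_s)$, with $(w,\varphi)_1=(\nabla w,\nabla\varphi)_{\Omega_s}$. Omit all integrals over $\Omega_f$. The proof of Lemma 2.2 ends once $v=w=0$. The terms $v_n$ and $g_n$ that come from the zeroth-order term disappear from (5.2), which does not affect any limit. In Lemma 5.2, the test function $\varphi_n=\tilde w_n$ gives $\|\tilde w_n\|_1\to0$ directly, for every $\lambda$. Section 4 and Step 5 of the proof of Theorem 6.2 are not needed. All other arguments are unchanged. □

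## 8. Examples

### 8.1 *Example* 1

Let $\Omega_s$ be a disc and take $a=0$, $\mu=2$, $r=1$, as in the first numerical example of Peralta & Kunisch (2020). Condition (H) holds. Let $b\not\equiv0$, and let the control in the fluid be arbitrary.

If $b>0$ on $\Gamma_s$, then $K=\emptyset$, however thin the support of $b$ is. Every decay rate below $1/3$ is attainable, and no control attains the rate $1/3$ for all data.

If $b=0$ on $\Gamma_s$, the rays gliding along the circle belong to $K$, even when $b>0$ at every interior point. Then $\sigma_K=W(1)\approx0.567$, and $\mathcal V^0_T=e^{(2W(1)+o(1))T}$.

### 8.2 *Example* 2

Let $a=1$ and $\mu=\chi(x)\cos(n|x|^2)$, where $\chi\in C_c^\infty(\Omega_s)$ is real and of arbitrary size. Along a straight line at unit speed, $|x|^2$ has second derivative $2$. By van der Corput's lemma, the integral of $\mu$ over any segment is $O(n^{-1/2})$. Chords that meet the support of $\chi$ have length bounded below, so

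$$
\max_{m\in\mathcal M}|\langle\mu\rangle_m|=O(n^{-1/2}).
$$

Thus $\sigma_K\le\sigma_{\mathcal S}<-1/3$ for fixed $r$ and large $n$. Any profile $b\not\equiv0$, however small its support, then attains every decay rate below $1/3$. This is so although the delayed coefficient may exceed the instantaneous one by an arbitrary factor.
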